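# MONOTONE DIFFUSION EQUATIONS AS LIMITS OF CONVEX GRADIENT FLOWS: THE SPACE-TIME G-CLOSURE AT UNRESTRICTED CONTRAST

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine which constitutive laws can be produced from a given family by homogenization in space and time. The equations are scalar, the dimension is $N\ge2$, and no bound is placed on the contrast. The family consists of strongly monotone maps of growth $p-1$, $p\ge2$, vanishing at the origin, and is invariant under positive multiples and dilations. We prove that the closure of its effective laws is described exactly by the symmetric matrix inequalities that the family satisfies. Consequently, every divergence form parabolic equation whose law is monotone, vanishes at the origin, and has standard growth and coercivity is a limit of gradient flows of time-dependent convex integral functionals. Also, the $q$-Laplace evolution is a limit of weighted $p$-Laplace evolutions if and only if $p/(p-1)\le q\le p$. For control systems with a dominated Lipschitz right-hand side and a uniformly continuous cost, the trajectory sets and optimal values converge too.

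## 1. INTRODUCTION

Let $T=[0,b]$, let $Z\subseteq\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $H=L^2(Z)$. We study sequences of evolutions of the subdifferential type

$$-\dot x(t)\in\partial\varphi_n(t,x(t))-f(t),\quad x(0)=x_0,\qquad \varphi_n(t,x)=\int_ZF_n(t,z,Dx(z))\,dz,\tag{1}$$

where $F_n(t,z,\cdot)$ is convex. We ask which equations

$$\frac{\partial x}{\partial t}-\operatorname{div}a(t,z,Dx)=f\ \text{ on }T\times Z,\qquad x(0)=x_0,\tag{2}$$

can be limits of (1) when the $F_n$ oscillate in both $t$ and $z$.

Papageorgiou [14] proved that solution sets and optimal values of subdifferential inclusions are stable under Mosco convergence. His examples include weighted $p$-Laplacians and rapidly oscillating coefficients. He assumes that the variation of $\varphi_n$ in time is controlled uniformly in $n$, and his limit problem is again of the subdifferential type. Without such control, compactness theorems remain available under uniform ellipticity and growth bounds; see Spagnolo [16], Zhikov-Kozlov-Oleinik [20], Pankov [13], and Svanstedt [17]. They show that the limit is monotone, but they do not say which monotone laws occur. It is known that symmetry can be lost; see for instance Akagi-Oka [2], Proposition 1.8, where the skew part of the effective matrix does not affect the limit equation. Realizability theorems for stationary linear problems were obtained by Marino-Spagnolo [10], Milton-Cherkaev [11], and Camar-Eddine and Seppecher [5]. In the stationary setting the variational structure is always inherited, because graph limits of subdifferentials are subdifferentials (Attouch [3]).

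Here we solve the realizability problem for nonlinear space-time media at unrestricted contrast. Let $\mathcal A$ be a family of strongly monotone laws of growth $p-1$, $p\ge2$, that vanish at $0$, and let $\mathcal A$ be invariant under positive multiples and dilations. For a symmetric $m\times m$ matrix $L$, consider the inequality

$$\sum_{i,j=1}^mL_{ij}\,\xi_i\cdot a(\xi_j)\ge0\qquad\text{for all }\xi_1,\dots,\xi_m\in\mathbb R^N.\tag{3}$$

Our main result, Theorem 3.7, says that *a continuous map is a locally uniform limit of effective laws of media made from $\mathcal A$ if and only if it satisfies every inequality (3) that holds throughout $\mathcal A$.* In Section 4 we transfer this to trajectories and to optimal control problems. In Section 5 we compute three cases.

- Smooth uniformly convex energies generate all continuous monotone laws with $a(0)=0$. Hence every equation (2) with such a law, of standard growth and coercivity, is a limit of gradient flows (1).
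- Isotropic convex energies generate exactly the odd continuous monotone laws.
- For $2\le p<\infty$ and $1<q<\infty$, the $q$-Laplace evolution is a limit of $p$-Laplace evolutions with scalar weights $\kappa_n(t,z)$ if and only if $p/(p-1)\le q\le p$.

The ellipticity constants of our approximations are not uniform in $n$, and we do not classify nonlocal limits.

The proof begins by showing that time-dependent diffusion can rearrange the contents of the period cell with arbitrarily small loss. This step is the principle of the counterflow heat exchanger; see Mishchenko-Pshenichka [12] and Czartowski-de Oliveira Junior-Korzekwa [6]. It lets us treat the cell as a ball of arbitrarily high dimension. On that ball, suitably weighted nonlinear diffusions preserve the linear functions, and the problem becomes finite dimensional. The last step is a cone separation argument, similar to those of realization theory (Agler-McCarthy [1]). A related effect of auxiliary dimensions was found by Goujon [7], who approximates nonexpansive maps by compositions of proximal maps in a larger Euclidean space. In our problem the unknown must remain scalar and the energy must remain a local function of its gradient.

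## 2. PRELIMINARIES

Fix $2\le p<\infty$ and write $p'=p/(p-1)$. Let $\mathcal M_p$ be the set of continuous maps $a:\mathbb R^N\to\mathbb R^N$ with $a(0)=0$ such that

$$(a(\xi)-a(\eta))\cdot(\xi-\eta)\ge c|\xi-\eta|^p,\qquad |a(\xi)|\le C(1+|\xi|^{p-1})$$

for some $c,C>0$ depending on $a$. The following hypothesis is in force throughout.

$H(\mathcal A)$: $\mathcal A$ is a nonempty subset of $\mathcal M_p$, and $\kappa\,a(\lambda\,\cdot)\in\mathcal A$ whenever $a\in\mathcal A$ and $\kappa,\lambda>0$.

Let $\mathcal A^\circ$ be the set of symmetric matrices $L$, of all sizes, such that (3) holds for every $a\in\mathcal A$. Let $\mathcal A^{\circ\circ}$ be the set of continuous maps that satisfy (3) for every $L\in\mathcal A^\circ$. It is a convex cone, closed under locally uniform convergence.

A *medium* over $\mathcal A$ is a map $A(t,z,\xi)=\kappa(t,z)\,a_{\nu(t,z)}(\xi)$ with $a_\nu\in\mathcal A$. Here $\kappa$ and $\nu$ are measurable and piecewise constant in $t$, $\nu$ takes finitely many values, and $\kappa$ lies between two positive constants.

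We use the standard theory of monotone, coercive parabolic equations in an evolution triple $V\subseteq H\subseteq V^*$ (Lions [9], Chapters 2 and 3). It gives unique solvability of the Cauchy problems below, and also of the periodic problems in the strictly monotone case. The solutions lie in the space $W=\{x\in L^q(T,V):\dot x\in L^{q'}(T,V^*)\}$, where $q$ is the growth exponent. This space embeds in $C(T,H)$, smooth functions are dense in it, and integration by parts in time is valid there.

Let $Y=\mathbb R^N/\mathbb Z^N$. A *periodic medium* is a medium $A(\tau,y,\xi)$ on $\mathbb R\times Y$ with some period $\theta>0$ in $\tau$. For each $\xi$, the cell problem

$$\partial_\tau w=\operatorname{div}A(\tau,y,\xi+Dw)\tag{4}$$

has a unique $\theta$-periodic solution $w_\xi$ with zero mean on $Y$. Put $u_\xi=\xi\cdot y+w_\xi$ and $\sigma_\xi=A(\tau,y,Du_\xi)$. The *effective law* of $A$ is

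$$\hat A(\xi)=\langle\sigma_\xi\rangle,$$

where $\langle\cdot\rangle$ is the mean over $(0,\theta)\times Y$. We denote by $\mathcal G(\mathcal A)$ the closure of the set of effective laws under locally uniform convergence.

**Proposition 2.1.** *If hypothesis $H(\mathcal A)$ holds, then every effective law $\hat A$ belongs to $\mathcal M_p\cap\mathcal A^{\circ\circ}$, and $\kappa\hat A(\lambda\,\cdot)$ is an effective law for all $\kappa,\lambda>0$. In particular $\mathcal G(\mathcal A)\subseteq\mathcal A^{\circ\circ}$.*

*Proof.* Test the equation for $w_\xi$ with $w_\eta$, test the equation for $w_\eta$ with $w_\xi$, and add. The time derivatives cancel by periodicity, so

$$\langle Du_\xi\cdot\sigma_\eta+Du_\eta\cdot\sigma_\xi\rangle=\xi\cdot\hat A(\eta)+\eta\cdot\hat A(\xi).\tag{5}$$

For $L\in\mathcal A^\circ$ this gives $\sum L_{ij}\xi_i\cdot\hat A(\xi_j)=\langle\sum L_{ij}Du_{\xi_i}\cdot\sigma_{\xi_j}\rangle\ge0$. It also gives

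$$(\hat A(\xi)-\hat A(\eta))\cdot(\xi-\eta)\ge c\langle|Du_\xi-Du_\eta|^p\rangle\ge c|\xi-\eta|^p .$$

Taking $\eta=0$ we obtain $\langle|Du_\xi|^p\rangle\le C(1+|\xi|^p)$, and hence the growth bound for $\hat A$. The same inequality then shows that $\xi\mapsto Du_\xi$ is continuous into $L^p$, so $\hat A$ is continuous. Finally, $\kappa A(\kappa\lambda\tau,y,\lambda\xi)$ is a periodic medium with cell solution $\lambda^{-1}w_{\lambda\xi}(\kappa\lambda\tau,y)$ and effective law $\kappa\hat A(\lambda\xi)$. $\square$

*Remark.* Identity (5) is the parabolic form of the div-curl relation. For a medium independent of time it holds without symmetrization. In that case (3) is inherited for nonsymmetric $L$ as well, which is why cyclic monotonicity is preserved.

By a *unit cube* we mean a translate of $(0,1)^N$, and by a *rearrangement* a measure-preserving bijection modulo null sets. We recall that any two standard nonatomic measure spaces of equal finite mass are isomorphic modulo null sets.

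## 3. THE CLOSURE THEOREM

In this section we prove that $\mathcal A^{\circ\circ}\subseteq\mathcal G(\mathcal A)$. We write $\|\cdot\|$ for the norm of $L^2(Y)$, and we identify this space with $L^2(Q)$ for any unit cube $Q$.

A *step* $(\kappa,a,\theta)$ consists of running (4) for time $\theta$ with $A=\kappa(y)a(\xi)$, where $a\in\mathcal A$ and $\kappa$ lies between positive constants. A *program* is a finite sequence of steps. Its *response* is the map

$$R(\xi,w)=(j,w'),\qquad(\xi,w)\in\mathbb R^N\times L^2(Y),$$

where $w'$ is the final value of the solution that starts at $w$, and $j$ is its flux integrated over $Y$ and over the duration of the program. Strong monotonicity implies that $R(\xi,\cdot)$ is continuous. Testing the difference of two equations with the difference of their solutions gives

$$\tfrac12\|w_1'-w_2'\|^2\le\tfrac12\|w_1-w_2\|^2+(\xi_1-\xi_2)\cdot(j_1-j_2).\tag{6}$$

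This is a dissipation inequality in the sense of Willems [19].

A map $P:(\xi,w)\mapsto(j,w')$ is *attainable* if on every finite set it can be approximated arbitrarily well by responses. We *concatenate* two such maps by keeping $\xi$ fixed, passing the final state of the first to the second, and adding the fluxes. Concatenation preserves attainability. Indeed, first approximate the second map by a response $R_2$ at the finitely many states concerned. Then approximate the first map as closely as the continuity of $R_2(\xi,\cdot)$ requires.

For a unit cube $Q$ and a map $\Lambda:L^2(Q)\to L^2(Q)$, define

$$[\Lambda](\xi,w)=\Big(-\int_Qy\,(\Lambda u-u)\,dy,\ \ \Lambda u-\xi\cdot y\Big),\qquad u=(\xi\cdot y+w)|_Q.$$

Let $\mathcal L(Q)$ be the set of $\Lambda$ for which $[\Lambda]$ is attainable. It is closed under composition and in the topology of pointwise convergence. Its elements fix $0$, and by (6) they are nonexpansive.

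**Lemma 3.1.** *Let $\Omega$ be a smooth domain with $\overline\Omega\subseteq Q$, let $\kappa\in L^\infty(\Omega)$ have positive infimum, and let $a\in\mathcal A$, $\theta>0$. Let $U$ solve the Neumann problem for $\partial_\tau U=\operatorname{div}(\kappa a(DU))$ in $\Omega$ with $U(0)=u|_\Omega$. Set $\Lambda u=U(\theta)$ in $\Omega$ and $\Lambda u=u$ elsewhere. Then $\Lambda\in\mathcal L(Q)$.*

*Proof.* Use the step $(\kappa_\varepsilon,a,\theta)$, where $\kappa_\varepsilon=\kappa$ in $\Omega$ and $\kappa_\varepsilon=\varepsilon$ in $Q\setminus\Omega$. Fix $(\xi,w)$, put $u=\xi\cdot y+w$, and let $u_\varepsilon=\xi\cdot y+w_\varepsilon$ be the corresponding solution. Choose $\psi\in C_c^\infty(Q,\mathbb R^N)$ with $\psi(y)=y$ on $\Omega$. The periodic function $w_\varepsilon+\xi\cdot\psi$ has gradient $Du_\varepsilon$ in $\Omega$. Testing with it and using Young's inequality, we get

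$$\sup_\tau\|u_\varepsilon(\tau)\|+\int_0^\theta\!\!\int_Q\kappa_\varepsilon|Du_\varepsilon|^p\le C .$$

Thus $u_\varepsilon$ is bounded in $L^p(0,\theta;W^{1,p}(\Omega))$, and by Hölder's inequality

$$\varepsilon\int_0^\theta\!\!\int_{Q\setminus\Omega}(1+|Du_\varepsilon|^{p-1})\to0.\tag{7}$$

Let $\tilde U$ be smooth on $[0,\theta]\times\mathbb R^N$ and close to $U$ in the solution space of the Neumann problem. Let $\tilde w$ be smooth, periodic, and close to $w$ in $L^2$. Let $\chi\in C_c^\infty(Q)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\Omega$. Put $v=\chi\tilde U+(1-\chi)(\xi\cdot y+\tilde w)$. Then $u_\varepsilon-v$ is periodic, and monotonicity gives

$$\tfrac12\|u_\varepsilon(\theta)-v(\theta)\|^2\le\tfrac12\|u-v(0)\|^2-\int_0^\theta\!\!\int_Q\big[\partial_\tau v\,(u_\varepsilon-v)+\kappa_\varepsilon a(Dv)\cdot D(u_\varepsilon-v)\big].$$

The integral over $\Omega$ pairs the Neumann residual of $\tilde U$ with $u_\varepsilon-\tilde U$. It is therefore small, uniformly in $\varepsilon$, when $\tilde U$ is close to $U$. Outside $\Omega$ we have $\partial_\tau v=\chi\partial_\tau\tilde U$, which is small in $L^2$ once the support of $\chi$ is close to $\overline\Omega$. With these choices, $v(0)$ is close to $u$ and $v(\theta)$ is close to $\Lambda u$. The remaining term tends to $0$ with $\varepsilon$, by (7). Hence $u_\varepsilon(\theta)\to\Lambda u$.

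Testing with the components of $\psi$ and using (7) again, we find that the flux $j_\varepsilon$ satisfies

$$j_\varepsilon+\int_Q\psi\,(u_\varepsilon(\theta)-u)=\varepsilon\int_0^\theta\!\!\int_{Q\setminus\Omega}(I-D\psi)\,a(Du_\varepsilon)\to0 .$$

Since $\Lambda u-u$ vanishes outside $\Omega$, the responses converge pointwise to $[\Lambda]$. $\square$

**Lemma 3.2.** *If $\pi$ is a rearrangement of $Q$, then $u\mapsto u\circ\pi$ belongs to $\mathcal L(Q)$.*

*Proof.* For $G\subseteq Q$ of positive measure, let $\Pi_G$ replace $u$ on $G$ by its mean over $G$. Letting $\theta\to\infty$ in Lemma 3.1 and using Poincaré's inequality, we get $\Pi_\Omega\in\mathcal L(Q)$. Since $N\ge2$, every $G$ can be approximated in measure by such connected sets $\Omega$: take finitely many cubes, join them by thin tubes, and smooth the boundary. So $\Pi_G\in\mathcal L(Q)$ for every $G$.

Next let $G,G'$ be disjoint and of equal measure. We claim that products of averages approximately exchange the two values of any function that is constant on $G$ and on $G'$, leaving it unchanged elsewhere. It suffices to treat the values $1$ on $G$ and $0$ on $G'$. Cut the sets into parts $G_1,\dots,G_n$ and $G_1',\dots,G_n'$ of equal measure. Apply $\Pi_{G_i\cup G_k'}$ in the lexicographic order of $(i,k)$. The common value $\alpha_{ik}$ produced at stage $(i,k)$ satisfies

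$$\alpha_{ik}=\tfrac12(\alpha_{i,k-1}+\alpha_{i-1,k}),\qquad \alpha_{i0}=1,\quad \alpha_{0k}=0 .$$

So $\alpha_{ik}$ is the probability that a fair coin shows $k$ heads before it shows $i$ tails. The final values are $\alpha_{in}$ on $G_i$ and $\alpha_{nk}=1-\alpha_{kn}$ on $G_k'$. By the law of large numbers, $\alpha_{in}\to0$ uniformly for $i\le(1-\delta)n$, for every $\delta>0$. This proves the claim.

Finally, regard finitely many simple functions as one vector-valued simple function $\mathbf u$. It has the same distribution as $\mathbf u\circ\pi$. We treat its values one at a time. The set where the current function wrongly takes a given value has the same measure as the set where it wrongly fails to take it. Finitely many exchanges correct this without disturbing the values already placed. Hence $\mathbf u\circ\pi$ is approximated by applying one element of $\mathcal L(Q)$ to all components of $\mathbf u$. Density of simple functions and nonexpansiveness finish the proof. $\square$

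Rearrangements of overlapping cubes can carry material around the torus.

**Lemma 3.3.** *If $d\in L^\infty(Y,\mathbb Z^N)$ has zero mean, then for some matrix $K_d$ the map*

$$P_d(\xi,w)=\Big(K_d\xi-\int_Yd\,w,\ \ w-\xi\cdot d\Big)$$

*is attainable.*

*Proof.* Consider rearrangements $\Phi$ of $\mathbb R^N$ that commute with integer translations and have bounded displacement $d_\Phi=\Phi-\mathrm{id}$. Let $\Gamma$ consist of those for which

$$(\xi,w)\mapsto\Big(K\xi-\int_Yd_\Phi w,\ \ (w-\xi\cdot d_\Phi)\circ\Phi^{-1}\Big)$$

is attainable for some matrix $K$. Since $d_{\Psi\circ\Phi}=d_\Phi+d_\Psi\circ\Phi$, concatenation and a change of variables show that $\Gamma$ is closed under composition. If $\Phi$ preserves a unit cube, then $\Phi\in\Gamma$, by Lemma 3.2 applied to $u\mapsto u\circ\Phi^{-1}$.

Let $Q=(0,1)^N$, let $\mathbf e$ be a coordinate vector, and let $G\subseteq Q\cap\{y\cdot\mathbf e<\frac12\}$ and $G'=G+\frac12\mathbf e$. Exchange $G$ and $G'$ by translation within $Q$. Then exchange $G'$ and $G+\mathbf e$ by translation within $Q+\frac12\mathbf e$. The composition of the two periodic extensions has displacement $(1_G-1_{G'})\mathbf e$ on $Q$. Conjugating by a rearrangement of $Q$, we obtain this displacement for any disjoint $G,G'\subseteq Q$ of equal measure. Integer-valued displacements add under composition, and $d$ is a finite sum of displacements of this kind. So $\mathrm{id}+d\in\Gamma$. Since this map acts as the identity on $Y$, the lemma follows. $\square$

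From now on $Q=(0,1)^N$. Let $m>N$, and let $B\subseteq\mathbb R^m$ be the ball with center $0$ and radius $\sqrt{m+2}$, equipped with normalized Lebesgue measure. Fix an isomorphism of measure spaces $\omega:Q\to B$. Then $\int\omega=0$ and $\int\omega\omega^{\mathsf T}=I$. Hence

$$\iota h=\omega(\cdot)\cdot h$$

defines a linear isometry $\iota:\mathbb R^m\to L^2(Q)$.

We call $\Psi:\mathbb R^m\to\mathbb R^m$ *realizable* if, on every finite set, $\iota\circ\Psi$ can be approximated arbitrarily well by maps $\Lambda\circ\iota$ with $\Lambda\in\mathcal L(Q)$. Compositions of realizable maps are realizable. Orthogonal maps preserve $B$, so they are realizable by Lemma 3.2.

**Lemma 3.4.** *If $a\in\mathcal A$, $E$ is an $N\times m$ matrix of rank $N$, and $t>0$, then the time-$t$ map of*

$$\dot h=-E^{\mathsf T}a(Eh)\tag{8}$$

*is realizable.*

*Proof.* The field $E^{\mathsf T}a(E\,\cdot)$ is continuous, monotone, and zero at the origin. So (8) has unique global forward solutions, and $|h(\tau)|\le|h(0)|$.

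Each point of $\mathbb R^m$ is uniquely an orthogonal sum $\omega'+E^{\mathsf T}\eta$ with $\omega'\in\ker E$ and $\eta\in\mathbb R^N$. Partition $B\cap\ker E$ into finitely many measurable sets $\Delta$ of diameter less than $\delta$. For each of them put

$$r^2=m+2-\sup_\Delta|\omega'|^2,\qquad\mathcal E=\{\eta:|E^{\mathsf T}\eta|<r\},\qquad C_\Delta=\Delta+E^{\mathsf T}\mathcal E .$$

The cylinders $C_\Delta$ are disjoint. They fill $B$ up to a set whose measure tends to $0$ with $\delta$.

Fix a cylinder of positive measure and a point $\omega_0\in\Delta$. Let $y_0$ be the center of $Q$, and choose $\lambda>0$ so that $\Omega=y_0+\lambda\mathcal E$ has the same measure as $C_\Delta$. Then $\lambda^N$ is a fixed multiple of the $(m-N)$-dimensional measure of $\Delta$. Thus $\overline\Omega\subseteq Q$ when $\delta$ is small. On $\Omega$ write $\eta=(y-y_0)/\lambda$. The variable $\eta$ is uniformly distributed over $\mathcal E$ both on $\Omega$ and on $C_\Delta$. Cutting $\mathcal E$ into small pieces, we find a rearrangement $\pi$ of $Q$ with $\omega(\pi\Omega)=C_\Delta$ and

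$$|\omega(\pi y)-\omega_0-E^{\mathsf T}\eta|<2\delta\quad\text{on }\Omega.\tag{9}$$

For a solution $h$ of (8), set

$$U(\tau,y)=(\omega_0+E^{\mathsf T}\eta)\cdot h(\tau),\qquad\kappa(y)=\tfrac\lambda2\big(r^2-|E^{\mathsf T}\eta|^2\big),\qquad a_\lambda=a(\lambda\,\cdot)\in\mathcal A .$$

We have $a_\lambda(DU)=a(Eh)$, $D\kappa=-EE^{\mathsf T}\eta$, and $E\omega_0=0$. Therefore

$$\partial_\tau U=-EE^{\mathsf T}\eta\cdot a(Eh)=\operatorname{div}(\kappa\,a_\lambda(DU)).$$

The flux vanishes on $\partial\Omega$ because $\kappa$ does. Let $U_\gamma$ be the Neumann solution with weight $\kappa+\gamma$, $\gamma>0$, and the same initial value. Then

$$\frac{d}{d\tau}\frac12\int_\Omega|U_\gamma-U|^2\le\gamma\int_\Omega\big(|a_\lambda(DU)|\,|DU_\gamma-DU|-c|DU_\gamma-DU|^p\big)\le C\gamma .$$

So $U_\gamma(t)\to U(t)$ in $L^2(\Omega)$ as $\gamma\to0$.

Let $\Lambda$ be the map of Lemma 3.1 for $\Omega$, $\kappa+\gamma$, $a_\lambda$, and time $t$. Put $\Lambda_\Delta u=(\Lambda(u\circ\pi))\circ\pi^{-1}$. This element of $\mathcal L(Q)$ changes $u$ only on $\omega^{-1}(C_\Delta)$, and the new values depend only on the restriction of $u$ to that set. Fix finitely many initial values $h(0)$ and take $\gamma$ small. By (9) and nonexpansiveness,

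$$\|\Lambda_\Delta\iota h(0)-\iota h(t)\|_{L^2(\omega^{-1}(C_\Delta))}\le5\delta\,|h(0)|\,|\Omega|^{1/2}.$$

Now compose the maps $\Lambda_\Delta$. The errors on the disjoint cylinders add in squares, and their total is at most $5\delta|h(0)|$. On the uncovered set the error is at most $2\sqrt{m+2}\,|h(0)|$ pointwise. Letting $\delta\to0$ proves the lemma. $\square$

The next proposition is the only place where the inequalities (3) are used.

**Proposition 3.5.** *Let $a\in\mathcal A^{\circ\circ}$, let $\xi_1,\dots,\xi_m\in\mathbb R^N$ with $m>N$, and let $\Theta\ge1$, $\gamma>0$. Then there are arbitrarily small $\ell>0$ for which some response $R$ satisfies, for $i=1,\dots,m$,*

$$R(\ell\xi_i,\iota e_i)=(j_i,w_i'),\qquad\|w_i'\|\le2,\qquad\Big|\frac{\ell j_i}{\Theta}-a(\xi_i)\Big|\le\gamma .$$

*Here $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.*

*Proof.* Let $0<\delta<1$. In this proof $C$ depends only on $m$, $N$, and the vectors $\xi_i$, $a(\xi_i)$.

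Consider the symmetric parts of the matrices $(Ee_i\cdot\tilde a(Ee_j))_{ij}$, where $\tilde a\in\mathcal A$ and $E$ has rank $N$. Their finite sums form a convex cone. Since matrices of rank $N$ are dense, its dual cone consists of the $m\times m$ matrices in $\mathcal A^\circ$. By the bipolar theorem, the symmetric part of $(\xi_i\cdot a(\xi_j))_{ij}$ lies in its closure.

Let $M$ be the $N\times m$ matrix with columns $a(\xi_i)$. We conclude that there is a finite sum

$$\mathcal B(h)=\sum_\nu E_\nu^{\mathsf T}a_\nu(E_\nu h),\qquad a_\nu\in\mathcal A,\quad\operatorname{rank}E_\nu=N,$$

such that the matrix with columns $M^{\mathsf T}\xi_i-\mathcal B(e_i)$ has symmetric part of norm at most $\delta$. If $S$ is its skew part, then

$$|M^{\mathsf T}\xi_i-\mathcal B(e_i)-Se_i|\le\delta .$$

Let $\Psi_t$ be the composition of the orthogonal map $e^{-tS}$ with the time-$t$ maps of (8) for the pairs $(a_\nu,E_\nu)$. It is realizable. With $h_i=e_i+tM^{\mathsf T}\xi_i$, continuity of the vector fields gives

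$$\Psi_th_i=e_i+t\big(M^{\mathsf T}\xi_i-\mathcal B(e_i)-Se_i\big)+o(t).$$

So we can fix $t=\Theta/n\le\delta$, with $n$ a large integer, and $\Lambda\in\mathcal L(Q)$ such that

$$\|\Lambda\iota h_i-\iota e_i\|\le3\delta t\quad\text{for all }i.\tag{10}$$

Next choose $s>0$ and $d\in L^\infty(Y,\mathbb Z^N)$ of zero mean such that

$$\|sd+tM\omega\|_\infty\le\delta t.\tag{11}$$

To do so, take $s$ small, round each component of $-tM\omega/s$ down, and restore its zero mean by adding an indicator function.

Let $\ell=s/k$, where $k$ is a large integer. Let $P$ be the concatenation of $k$ copies of $P_d$ followed by $[\Lambda]$. If $\|w\|\le2$ and $P(\ell\xi_i,w)=(j,w')$, then

$$w'=\Lambda(w-s\,\xi_i\cdot d+\ell\xi_i\cdot y)-\ell\xi_i\cdot y,$$

$$\ell j=-\int_Ysd\,w+\frac{k-1}{2k}\int_Ysd\,(\xi_i\cdot sd)+\frac{s^2}{k}K_d\xi_i+\ell j_\Lambda ,$$

where the flux $j_\Lambda$ of the last map satisfies $|j_\Lambda|\le C$. By (11), the function $\iota e_i-s\,\xi_i\cdot d$ is within $C\delta t$ of $\iota h_i$, and $\|sd\|_\infty\le Ct$. Also $\int M\omega\,\iota e_i=Me_i=a(\xi_i)$. Using (10) and $t\le\delta$, we obtain for all large $k$

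$$\|w'-\iota e_i\|\le\|w-\iota e_i\|+C\delta t,\qquad|\ell j-t\,a(\xi_i)|\le Ct\big(\|w-\iota e_i\|+\delta\big).$$

Take $\delta$ so small that $C\delta\Theta\le\frac12$, and repeat $P$ $n$ times starting from $\iota e_i$. All states stay within $C\delta\Theta$ of $\iota e_i$, so their norms are at most $\frac32$. The total flux $J_i$ satisfies

$$|\ell J_i/\Theta-a(\xi_i)|\le C(C\delta\Theta+\delta),$$

which is less than $\gamma/2$ for small $\delta$. The repeated map is attainable, and a sufficiently close response has the stated properties. $\square$

We now close a program into a periodic medium. The error in doing so is bounded independently of the program.

**Lemma 3.6.** *Fix $a_0\in\mathcal A$. There is a constant $C_0$, depending only on $a_0$, $p$, and $N$, with the following property. Suppose the response of a program satisfies $R(\zeta_0,v)=(j,v')$, where $|\zeta_0|\le1$ and $\|v\|,\|v'\|\le2$. Let $A$ be the periodic medium whose period, of length $\theta$, consists of this program followed by the step $(1,a_0,1)$. Then*

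$$(\zeta-\zeta_0)\cdot(\theta\hat A(\zeta)-j)\ge-C_0\qquad\text{for }|\zeta|\le1 .$$

*Proof.* Let $w^-$ and $w^+$ be the values of $w_\zeta$ at the beginning and the end of the added step. With integrals taken over that step, put

$$j_0=\iint a_0(Du_\zeta),\qquad\mathcal D=\iint a_0(Du_\zeta)\cdot Du_\zeta .$$

Then $\iint|Du_\zeta|^p\le C\mathcal D$ and $\iint|a_0(Du_\zeta)|\le C(1+\mathcal D)^{1/p'}$. During the step,

$$\frac{d}{d\tau}\tfrac12\|w_\zeta\|^2=\int_Ya_0(Du_\zeta)\cdot(\zeta-Du_\zeta).\tag{12}$$

Since $p\ge2$, Poincaré's inequality gives $\|w_\zeta\|^2\le C(1+\mathcal D)$ at some time in the step. By (12), the same bound holds for $w^\pm$ with a larger $C$.

Periodicity means that $R(\zeta,w^+)=(\theta\hat A(\zeta)-j_0,w^-)$. From (6) and (12),

$$\begin{aligned}(\zeta-\zeta_0)\cdot(\theta\hat A(\zeta)-j_0-j)&\ge\tfrac12\|w^--v'\|^2-\tfrac12\|w^+-v\|^2\\&\ge\mathcal D-\zeta\cdot j_0-C(1+\mathcal D)^{1/2}.\end{aligned}$$

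Hence the quantity in the statement is at least $\mathcal D-C(1+\mathcal D)^{1/p'}-C(1+\mathcal D)^{1/2}$. This is bounded below for $\mathcal D\ge0$. $\square$

**Theorem 3.7.** *If $N\ge2$ and hypothesis $H(\mathcal A)$ holds, then $\mathcal G(\mathcal A)=\mathcal A^{\circ\circ}$.*

*Proof.* One inclusion is Proposition 2.1. Let $a\in\mathcal A^{\circ\circ}$, $\rho\ge1$, and $0<s<1$. Choose an $s/2$-net $\xi_1,\dots,\xi_m$ in the ball of radius $\rho+1$, with $m>N$. Apply Proposition 3.5 with $\ell(\rho+1)\le1$, and close the program as in Lemma 3.6. By Proposition 2.1,

$$\beta(\xi)=\frac{\ell\theta}{\Theta}\hat A(\ell\xi)$$

is an effective law. Lemma 3.6 with $\zeta=\ell\xi$ and $\zeta_0=\ell\xi_i$ gives

$$(\xi-\xi_i)\cdot(\beta(\xi)-a(\xi_i))\ge-\frac{C_0}{\Theta}-(2\rho+1)\gamma\ge-s^2\qquad\text{for }|\xi|\le\rho,$$

provided $\Theta$ was chosen large and $\gamma$ small.

Suppose $|\xi|\le\rho$ and $\beta(\xi)\ne a(\xi)$. Let $e$ be the unit vector in the direction of $\beta(\xi)-a(\xi)$, and take $\xi_i$ within $s/2$ of $\xi+se$. Then

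$$\tfrac s2|\beta(\xi)-a(\xi)|\le(\xi_i-\xi)\cdot(\beta(\xi)-a(\xi))\le s^2+\tfrac{3s}2|a(\xi_i)-a(\xi)| .$$

Since $a$ is uniformly continuous on bounded sets, $\sup_{|\xi|\le\rho}|\beta(\xi)-a(\xi)|\to0$ as $s\to0$. $\square$

## 4. CONVERGENCE OF TRAJECTORIES AND OF OPTIMAL CONTROL PROBLEMS

We return to problem (2), under the following hypothesis on its law.

$H(a)$: $a:T\times Z\times\mathbb R^N\to\mathbb R^N$ is a map such that

1. $a$ is measurable in $(t,z)$, continuous and monotone in $\xi$, and $a(t,z,0)=0$;
2. for some $1<q<\infty$ and $c,C>0$, we have $|a(t,z,\xi)|\le C(1+|\xi|^{q-1})$ and $a(t,z,\xi)\cdot\xi\ge c|\xi|^q-C$.

*Remark.* The exponent $q$ need not equal $p$. Every medium satisfies $H(a)$ with $q=p$.

Take $V=W_0^{1,q}(Z)\cap H$ for the Dirichlet problem and $V=W^{1,q}(Z)\cap H$ for the Neumann problem. For $x_0\in H$ and $f\in L^{q'}(T,V^*)$, let $\mathcal S_a(x_0,f)\in W$ be the solution of (2). For bounded forcing terms, monotonicity gives

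$$\|\mathcal S_a(x_0,f)(t)-\mathcal S_a(\tilde x_0,\tilde f)(t)\|_H\le\|x_0-\tilde x_0\|_H+\int_0^t\|f-\tilde f\|_H .\tag{13}$$

We use (13) to extend $\mathcal S_a$ to all $f\in L^1(T,H)$. For a given boundary condition, we say that media $A_n$ *converge to* $a$ if

$$\mathcal S_{A_n}(x_0,f)\to\mathcal S_a(x_0,f)\ \text{ in }C(T,H)\quad\text{for all }x_0\in H,\ f\in L^1(T,H).$$

First we need a stability result that requires no uniform upper growth bound.

**Proposition 4.1.** *Let $a$ satisfy $H(a)$, and let each $a_k$ satisfy $H(a)$ with its own exponent and constants. Assume that*

1. *$a_k(t,z,\cdot)\to a(t,z,\cdot)$ locally uniformly for almost all $(t,z)$, and the $a_k$ are uniformly bounded for $\xi$ in bounded sets;*
2. *$a_k(t,z,\xi)\cdot\xi\ge c|\xi|\min(|\xi|,k)^{q-1}-C$, with $c,C>0$ independent of $k$.*

*If $f_k\to f$ weakly\* in $L^\infty(T\times Z)$, then $\mathcal S_{a_k}(x_0,f_k)\to\mathcal S_a(x_0,f)$ in $C(T,H)$.*

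*Proof.* Call the solutions $x_k$ and $x$. The energy identity bounds $x_k$ in $C(T,H)$ and bounds $\iint a_k(Dx_k)\cdot Dx_k$. By the second assumption, $Dx_k$ is the sum of a sequence bounded in $L^q$ and a sequence tending to $0$ in $L^1$. Monotonicity, applied to $\xi$ and the unit vectors, gives

$$|a_k(\xi)|\le a_k(\xi)\cdot\xi+C(1+|\xi|).$$

So the fluxes are bounded in $L^1$. Thus $x_k$ is bounded in $L^1(T,W^{1,1}(Z))$, and $\dot x_k$ is bounded in $L^1(T,H^{-l}(Z))$ for large $l$. These bounds imply relative compactness in $L^1(T\times Z)$ (Simon [15], Corollary 4). Along a subsequence, $x_k\to\bar x$ in $L^1$ and $Dx_k\to D\bar x$ weakly in $L^1$, with $\bar x\in L^q(T,V)$.

Let $v$ be smooth, with compact support in $z$ in the Dirichlet case, and let $t_k\to t$. By monotonicity,

$$\tfrac12\|x_k(t_k)-v(t_k)\|_H^2\le\tfrac12\|x_0-v(0)\|_H^2+\int_0^{t_k}\!\!\int_Z\big[(f_k-\dot v)(x_k-v)-a_k(Dv)\cdot D(x_k-v)\big].$$

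Since $a_k(Dv)\to a(Dv)$ boundedly almost everywhere and $Dx_k$ is uniformly integrable, the right-hand side converges to

$$\tfrac12\|x_0-v(0)\|_H^2+\int_0^t\!\!\int_Z\big[(f-\dot v)(\bar x-v)-a(Dv)\cdot D(\bar x-v)\big].$$

This tends to $0$ as $v\to x$ in $W$. So $x_k(t_k)-x(t_k)\to0$ in $H$. The argument applies to every subsequence, which proves the proposition. $\square$

The next result is a form of the usual periodic homogenization theorem (cf. [4], [13], [17]). We give the proof, by Tartar's method [18], to cover our boundary conditions and mode of convergence.

**Proposition 4.2.** *Divide $T\times Z$, up to a null set, into finitely many open sets $I\times O$ with $I$ an interval, and assign a periodic medium $A$ to each. On each set put $A^\varepsilon(t,z,\xi)=A(t/\varepsilon^2,z/\varepsilon,\xi)$ and $A^0(t,z,\xi)=\hat A(\xi)$. If $f_\varepsilon\to f$ weakly\* in $L^\infty(T\times Z)$, then $\mathcal S_{A^\varepsilon}(x_0,f_\varepsilon)\to\mathcal S_{A^0}(x_0,f)$ in $C(T,H)$.*

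*Proof.* The solutions $x_\varepsilon$ are bounded in $W$, with $q=p$. Along a subsequence, $x_\varepsilon\to x$ weakly in $W$ and strongly in $L^p(T\times Z)$, and the fluxes $\sigma_\varepsilon$ converge weakly in $L^{p'}$ to some $\sigma$.

On one of the sets, the function $v_\varepsilon=\xi\cdot z+\varepsilon w_\xi(t/\varepsilon^2,z/\varepsilon)$ solves the homogeneous equation. It converges to $\xi\cdot z$ in $L^p$, and its flux $\tilde\sigma_\varepsilon$ converges weakly to $\hat A(\xi)$. Put $r_\varepsilon=x_\varepsilon-v_\varepsilon$. For $0\le\psi\in C_c^\infty(I\times O)$,

$$0\le\iint\psi(\sigma_\varepsilon-\tilde\sigma_\varepsilon)\cdot Dr_\varepsilon=\iint\big[\tfrac12\dot\psi\,r_\varepsilon^2+\psi f_\varepsilon r_\varepsilon-r_\varepsilon(\sigma_\varepsilon-\tilde\sigma_\varepsilon)\cdot D\psi\big].$$

Pass to the limit on the right and use $\dot x-\operatorname{div}\sigma=f$. This gives $(\sigma-\hat A(\xi))\cdot(Dx-\xi)\ge0$ almost everywhere. Since $\xi$ is arbitrary and $\hat A$ is continuous, $\sigma=\hat A(Dx)$. Hence $x=\mathcal S_{A^0}(x_0,f)$.

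If $t_\varepsilon\to t$, then $x_\varepsilon(t_\varepsilon)\to x(t)$ weakly in $H$. The energy identity gives $\|x_\varepsilon(t_\varepsilon)\|_H^2\le\|x_\varepsilon(s)\|_H^2+C(t_\varepsilon-s)$ for $s\le t_\varepsilon$. Along a further subsequence, $x_\varepsilon(s)\to x(s)$ in $H$ for $s=0$ and for almost every $s$. Let such $s$ increase to $t$, or take $s=0$ if $t=0$. We get $\limsup\|x_\varepsilon(t_\varepsilon)\|_H\le\|x(t)\|_H$. So the convergence is strong, and hence uniform on $T$. $\square$

**Theorem 4.3.** *If hypotheses $H(\mathcal A)$ and $H(a)$ hold and $a(t,z,\cdot)\in\mathcal A^{\circ\circ}$ for almost all $(t,z)$, then there are media $A_n$ over $\mathcal A$ that converge to $a$ for both boundary conditions. Moreover, for every $x_0\in H$ and $0\le\gamma\in L^1(T,H)$,*

$$\sup_{|f|\le\gamma\ \mathrm{a.e.}}\|\mathcal S_{A_n}(x_0,f)-\mathcal S_a(x_0,f)\|_{C(T,H)}\to0.\tag{14}$$

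*Proof.* Cut $T\times Z$ by the dyadic grid of side $2^{-k}$. On each cell, let $\bar a_k(\xi)$ be the mean of $a(\cdot,\cdot,\xi)$. These means lie in $\mathcal A^{\circ\circ}$ and satisfy the bounds in $H(a)$. By Theorem 3.7, we can choose on each cell an effective law $a_k$ with $|a_k-\bar a_k|\le1/k$ for $|\xi|\le k$.

The first assumption of Proposition 4.1 follows from Lebesgue's differentiation theorem, applied to $a$ as a function with values in the continuous maps on a closed ball. For $|\xi|\le k$ we have $a_k(\xi)\cdot\xi\ge c|\xi|^q-C-1$. For $|\xi|>k$, monotonicity along rays gives $a_k(\xi)\cdot\xi\ge|\xi|(ck^q-C-1)/k$. So the second assumption holds for large $k$.

Proposition 4.1, applied to a constant sequence, shows that each solution map is weak\*-continuous in $f$ on bounded subsets of $L^\infty$. By weak\* compactness, the convergences in Propositions 4.1 and 4.2 are therefore uniform for $f$ in such subsets.

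Fix a dense sequence in $H$. By Proposition 4.2, choose a medium $A_k$ such that

$$\|\mathcal S_{A_k}(x_0,f)-\mathcal S_{a_k}(x_0,f)\|_{C(T,H)}\le1/k$$

for both boundary conditions, all $|f|\le k$, and the first $k$ elements $x_0$ of that sequence. Then (14) holds for constant $\gamma$ and for $x_0$ in the dense sequence. The general case follows from (13). Indeed, truncating $f$ at height $K$ changes it by at most $\|(\gamma-K)^+\|_{L^1(T,H)}$, which tends to $0$ as $K\to\infty$. $\square$

The following converse assumes only the convergence of trajectories. It requires no periodicity and no uniform bounds on the media.

**Theorem 4.4.** *Assume that hypotheses $H(\mathcal A)$ and $H(a)$ hold, that $a$ is independent of $(t,z)$, and that some media $A_n$ over $\mathcal A$ converge to $a$. Then*

$$\int_Z\sum_{i,j}L_{ij}\,Dv_i\cdot a(Dv_j)\,dz\ge0\qquad\text{for all }L\in\mathcal A^\circ,\ v_i\in V.\tag{15}$$

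*Consequently, for the Neumann condition, a law $a(\xi)$ satisfying $H(a)$ is a limit of media over $\mathcal A$ if and only if $a\in\mathcal A^{\circ\circ}$.*

*Proof.* Let $f_i\in L^\infty(Z)$. Since $L$ is symmetric and belongs to $\mathcal A^\circ$, the solutions $x_i=\mathcal S_{A_n}(v_i,f_i)$ satisfy

$$\tfrac12\sum L_{ij}\big[(x_i(b),x_j(b))_H-(v_i,v_j)_H\big]\le\sum L_{ij}\int_0^b(f_j,x_i)_H\,dt.\tag{16}$$

In the limit, (16) holds for $x_i=\mathcal S_a(v_i,f_i)$.

Define $g_i\in V^*$ by $g_i(v)=\int_Za(Dv_i)\cdot Dv$. Then $v_i$ is a stationary solution with forcing $g_i$. Since $L^\infty(Z)$ is dense in $V^*$, we may let $f_i\to g_i$ in $V^*$. The $x_i$ stay bounded in $L^q(T,V)$, and

$$\tfrac12\|x_i(t)-v_i\|_H^2\le\|f_i-g_i\|_{V^*}\int_0^b\|x_i-v_i\|_V\to0 .$$

So $x_i\to v_i$ in $C(T,H)$ and weakly in $L^q(T,V)$, and (16) becomes (15). In the Neumann case, the choice $v_i=\xi_i\cdot z$ gives $a\in\mathcal A^{\circ\circ}$. The other implication is Theorem 4.3. $\square$

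We now consider the optimal control problem

$$\left\{\begin{array}{c}J(x,u)\to\inf=\mu\\[2pt] \text{s.t. }\ \dfrac{\partial x}{\partial t}-\operatorname{div}a(t,z,Dx)=g(t,z,x,u),\quad x(0)=x_0,\quad u\in\mathcal U\end{array}\right\}\tag{17}$$

with either boundary condition. Here $\mathcal U$ is a nonempty set of measurable maps from $T\times Z$ into a separable metric space. We impose the following hypotheses.

$H(g)$: $g$ is measurable in $(t,z)$, continuous in $u$, and Lipschitz in $x$ with a fixed constant $k_0$, and $|g(t,z,x,u)|\le\gamma(t,z)$ for some $\gamma\in L^2(T\times Z)$.

$H(J)$: on bounded subsets of $C(T,H)$, the functions $J(\cdot,u)$ are real-valued, bounded below, and uniformly continuous, uniformly in $u\in\mathcal U$.

By (13) and Picard iteration, each control $u$ determines a unique state $x^u$. Let $\mathcal R=\{x^u:u\in\mathcal U\}$. Define $x_n^u$, $\mathcal R_n$, and $\mu_n$ by replacing $a$ with $A_n$ in (17).

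**Theorem 4.5.** *If the hypotheses of Theorem 4.3 hold together with $H(g)$ and $H(J)$, and $A_n$ are the media of that theorem, then $\mathcal R_n\to\mathcal R$ in the Hausdorff distance of $C(T,H)$, and $\mu_n\to\mu$. If $J(x_n^{u_n},u_n)-\mu_n\to0$, then $\{u_n\}$ is a minimizing sequence for (17).*

*Proof.* Let $\delta_n$ be the supremum in (14). Compare both $x_n^u$ and $x^u$ with $\mathcal S_{A_n}(x_0,g(\cdot,\cdot,x^u,u))$. By (13),

$$\|x_n^u(t)-x^u(t)\|_H\le\delta_n+k_0\int_0^t\|x_n^u-x^u\|_H .$$

Gronwall's inequality gives $\sup_u\|x_n^u-x^u\|_{C(T,H)}\le e^{k_0b}\delta_n\to0$. All states lie in one bounded set. Hence $\sup_u|J(x_n^u,u)-J(x^u,u)|\to0$, and the assertions follow. $\square$

## 5. EXAMPLES

We compute $\mathcal A^{\circ\circ}$, or test membership in it, for three families of gradients. For a medium over any of them, (2) is an equation of the form (1). Each $\varphi_n$ satisfies conditions $H(\varphi)(1)$ and (2) of [14], which go back to Kenmochi [8], with $g_r=0$ and with a step function $h_r$ that depends on $n$.

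**(i) Convex energies.** Let $\mathcal A_{\rm cvx}$ consist of the gradients $DF$, where $F\in C^\infty(\mathbb R^N)$, $DF(0)=0$, and $cI\le D^2F\le CI$ for some $c,C>0$ depending on $F$. Hypothesis $H(\mathcal A)$ holds with $p=2$.

**Theorem 5.1.** *For $N\ge2$, $\mathcal G(\mathcal A_{\rm cvx})$ is the set of all continuous monotone maps that vanish at $0$. Hence, whenever hypothesis $H(a)$ holds, equation (2) is a limit of gradient flows (1) with integrands that are smooth and uniformly convex in $\xi$. Theorems 4.3 and 4.5 apply to these flows.*

*Proof.* Effective laws and their limits are monotone and vanish at $0$. For the converse, let $L\in\mathcal A_{\rm cvx}^\circ$. Use integrands $F(\xi)=\sum_kF_0(\xi^k)$ and vectors $\xi_i$ on a coordinate axis. After approximation we get

$$\sum_{i,j}L_{ij}h_i\,\phi(h_j)\ge0,\qquad h\in\mathbb R^m,\tag{18}$$

for every nondecreasing Lipschitz function $\phi$ with $\phi(0)=0$. Take $\phi(s)=(s-1)^+$, $h_j=1+\delta$, and $h_i\le1$ for $i\ne j$. Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain

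$$L_{jj}+\sum_{i\ne j}L_{ij}h_i\ge0\qquad\text{whenever all }h_i\le1 .$$

So the off-diagonal entries of $L$ are nonpositive and its row sums are nonnegative. With $\sigma_i=a(\xi_i)$ we then have

$$\sum_{i,j}L_{ij}\,\xi_i\cdot\sigma_j=\sum_i\Big(\sum_jL_{ij}\Big)\xi_i\cdot\sigma_i+\sum_{i<j}|L_{ij}|\,(\xi_i-\xi_j)\cdot(\sigma_i-\sigma_j).$$

This is nonnegative if $a$ is monotone and $a(0)=0$. Now apply Theorem 3.7. $\square$

*Remark.* The limit operator need not be a subdifferential, even with Dirichlet conditions. For $N=2$, take the strongly monotone law $a(\xi)=(\xi^1+\sin\xi^2,\xi^2)$. The derivative of $-\operatorname{div}a(Dx)$ at a smooth $x$ has antisymmetric part

$$(v,\tilde v)\mapsto\tfrac12\int_Z\cos(D_2x)\,(D_2v\,D_1\tilde v-D_2\tilde v\,D_1v)\,dz .$$

This form is nonzero on $C_c^\infty(Z)$ whenever $\cos(D_2x)$ is not constant.

**(ii) Isotropic energies.** Let $\mathcal A_{\rm iso}$ consist of the elements of $\mathcal A_{\rm cvx}$ for which $F$ depends only on $|\xi|$.

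**Theorem 5.2.** *For $N\ge2$, $\mathcal G(\mathcal A_{\rm iso})$ is the set of all odd continuous monotone maps.*

*Proof.* Uniqueness in (4) shows that the effective laws are odd. If $L\in\mathcal A_{\rm iso}^\circ$, then (18) holds for $\phi(s)=\operatorname{sgn}(s)(|s|-1)^+$, by approximation. The preceding argument, now with $|h_i|\le1$, gives $L_{jj}\ge\sum_{i\ne j}|L_{ij}|$. With $s_{ij}=\operatorname{sgn}L_{ij}$ and $\sigma_i=a(\xi_i)$,

$$\sum_{i,j}L_{ij}\,\xi_i\cdot\sigma_j=\sum_i\Big(L_{ii}-\sum_{j\ne i}|L_{ij}|\Big)\xi_i\cdot\sigma_i+\sum_{i<j}|L_{ij}|\,(\xi_i+s_{ij}\xi_j)\cdot(\sigma_i+s_{ij}\sigma_j).$$

This is nonnegative if $a$ is odd and monotone. Theorem 3.7 completes the proof. $\square$

**(iii) Weighted $p$-Laplacians.** Put $a_r(\xi)=|\xi|^{r-2}\xi$ and $\mathcal A_p=\{\kappa a_p:\kappa>0\}$. Media over $\mathcal A_p$ give the equations

$$\frac{\partial x}{\partial t}-\operatorname{div}\big(\kappa_n(t,z)|Dx|^{p-2}Dx\big)=f,\tag{19}$$

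in which only a scalar coefficient varies.

**Theorem 5.3.** *Let $N\ge2$, $2\le p<\infty$, and $1<q<\infty$, and fix the Dirichlet or the Neumann condition. Then some sequence of media (19) converges to the $q$-Laplace law $a_q$ if and only if*

$$\frac p{p-1}\le q\le p .$$

*Proof.* For a symmetric matrix $L$ and $1<r<\infty$, set

$$\nu_r(L)=\min\Big\{\sum_{i,j}L_{ij}h_i|h_j|^{r-2}h_j:\ \|h\|_{\ell^r}=1\Big\}.$$

Differentiating $\|e^{-tL}h\|_{\ell^r}^r$ shows that $\nu_r(L)$ is the largest $\nu$ such that $\|e^{-tL}\|_{\ell^r\to\ell^r}\le e^{-\nu t}$ for all $t\ge0$.

We use the formula $|\xi|^r=c\int_{|e|=1}|\xi\cdot e|^r\,de$. Its derivative expresses the left-hand side of (3), for $a=a_r$, as an average of the scalar expressions above. So $a_r$ satisfies (3) if and only if $\nu_r(L)\ge0$. The same formula in $\mathbb R^2$ shows that a real matrix has equal norms on real and complex $\ell^r$. By the Riesz-Thorin theorem, $\nu_r(L)$ is therefore concave in $1/r$. Since $L$ is symmetric, duality gives $\nu_r(L)=\nu_{r'}(L)$.

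If $p'\le q\le p$, it follows that $\nu_q(L)\ge\nu_p(L)$ for all $L$. So $a_q\in\mathcal A_p^{\circ\circ}$, and Theorem 4.3 applies.

Otherwise $r=\max(q,q')>p\ge2$. The vectors $(1,2)$ and $(1,2^{r-1})$ are independent, so some $v\in\mathbb R^2$ has scalar products of opposite signs with them. Then $L_0=vv^{\mathsf T}$ satisfies $\nu_2(L_0)=0$ and $\nu_r(L_0)<0$. Concavity gives $\nu_p(L_0)>\nu_r(L_0)=\nu_q(L_0)$. Hence $L=L_0-\nu_p(L_0)I$ satisfies $\nu_p(L)=0>\nu_q(L)$, and in particular $L\in\mathcal A_p^\circ$. Let $h$ attain $\nu_q(L)$ and take $0\ne\psi\in C_c^\infty(Z)$. The functions $v_i=h_i\psi$ violate (15) for $a=a_q$. By Theorem 4.4, no sequence of media (19) converges to $a_q$. $\square$

*Remark.* The law $(|\xi^k|^{p-2}\xi^k)_{k=1}^N$ also satisfies (3) exactly when $\nu_p(L)\ge0$. So Theorem 5.3 remains true if the operator in (19) is replaced by $\sum_kD_k(\kappa_n(t,z)|D_kx|^{p-2}D_kx)$. This is the differential operator of the first example in [14], with a weight that now depends on time as well.
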